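# On Polynomial Storage Functions and Generic Sum-of-Squares Certificates of Optimal Steady-State Operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict dissipativity of a polynomial optimal control problem is commonly verified by searching for a polynomial storage function with a sum-of-squares certificate. This paper shows when that test is also necessary. We work in continuous time with compact state and input constraints that satisfy Putinar's condition and the linear independence constraint qualification. At a regular steady state, quadratically strict dissipativity of the relaxed system, with a bounded storage function that is continuous at this one point, implies a certificate of finite degree. If the constraint sets are convex, then for almost all dynamics and costs of given degrees (at least one and two, respectively), optimal operation at steady state alone implies such a certificate, and so does a turnpike. No reachability assumption is made, and constraints may be active at the steady state. The results also hold within the class of problems that are affine in the input, provided the input set is a polytope and no state constraint is active. With two active state constraints, they fail on an open subset of that class.

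*Keywords:* dissipativity, converse turnpike results, optimal operation at steady state, sum-of-squares programming, finite convergence

---

Strict dissipativity is the standard hypothesis behind global turnpike theorems and stability proofs for economic MPC [2, 3]. Faulwasser, Korda, Jones and Bonvin [1] asked whether it is equivalent to optimal operation at steady state and to the turnpike property. To derive it from a turnpike, they need an exact turnpike or a cost that is locally minimal at the steady state, and they obtain strictness along optimal solutions only. Other converse results rely on controllability [4], or on local controllability together with turnpike behavior of nearly optimal solutions [5]. See also [6], and [7] for a recent equivalence in system identification.

For nonlinear systems, converse results typically deliver a value function as the storage function. It may be discontinuous, and it is hard to compute. In practice one proceeds as in the reactor example of [1] and searches for a polynomial storage function by sum-of-squares (SOS) programming [8, 9]. To our knowledge, no general theorem says when this search must succeed. The dissipation inequality is an equality at the steady state, so density of polynomials and Putinar's theorem do not suffice. The known convergence results for related hierarchies are asymptotic [10, 11], although exact certificates have been found in examples [12].

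This paper proves converse theorems whose conclusion is a finite SOS certificate. Under Assumption 1 below on the constraints, its contributions are as follows.

- At a regular steady state, a bounded storage function of the relaxed system that is continuous at that state can be replaced by a polynomial with an SOS certificate. The loss in the quadratic strictness margin is arbitrarily small (Theorem 1).
- For convex constraint sets and almost all polynomial data, optimal operation at steady state implies a certificate with positive margin (Theorem 2). Hence the SOS bounds on the long-run average cost become exact at a finite degree. Under exponential reachability, the three properties of [1] are then equivalent (Theorem 3).
- For the input-affine test used in [1], these results hold when no state constraint is active. With two active state constraints, the test fails at every degree on an open set of strictly dissipative problems (Theorem 4).

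Theorem 2 is a dynamic counterpart of Nie's generic finite convergence theorem for static polynomial optimization [13]. The closest precursors of Theorem 1 are the polynomial and SOS converse Lyapunov theorems [14, 15], the smoothing of $H_\infty$ storage functions away from the origin [16], and Bernard's smooth critical subsolutions for Tonelli Hamiltonians with hyperbolic Aubry set [17]. None of these covers constrained control systems with general supply rates.

Section 1 fixes the setting. Sections 2 and 3 derive certificates from dissipativity and from optimal operation. Section 4 treats turnpikes, and Section 5 gives the counterexample.

## 1 Preliminaries and Problem Statement

### 1.1 Optimal Steady-State Operation and Turnpikes

Let $x\in\mathbb R^n$, $u\in\mathbb R^m$ with $n,m\ge1$, and write $z=(x,u)$. We consider

$$\dot x=f(x,u),\qquad J_T=\frac1T\int_0^TF(x,u)\,dt,$$

with nonempty constraint sets $\mathcal X=\{g(x)\ge0\}$ and $\mathcal U=\{h(u)\ge0\}$. The maps $f,F,g,h$ are polynomial. Put $c=(g,h)$ and $\mathcal Z=\mathcal X\times\mathcal U$. Let $\mathcal M(c)$ be the set of polynomials $\sigma_0+\sum_i\sigma_ic_i$ in which every $\sigma_i$ is a sum of squares.

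**Assumption 1.** For some $R_0>0$, we have $R_0-|x|^2\in\mathcal M(g)$ and $R_0-|u|^2\in\mathcal M(h)$. At each point of $\mathcal Z$, the gradients of the active constraints are linearly independent.

This assumption is in force throughout. Boxes and balls satisfy it.

A solution pair with measurable input is *admissible* if it takes values in $\mathcal Z$. A *steady state* is a point $\bar z=(\bar x,\bar u)\in\mathcal Z$ with $f(\bar z)=0$. The system is *optimally operated at* $\bar z$ if $\liminf_{T\to\infty}J_T\ge F(\bar z)$ for every admissible pair on $[0,\infty)$. In that case $\bar z$ minimizes $F$ among the steady states.

Following [1], we use a placeholder $\xi\in\{z,x\}$, and we treat two cases together.

- In the **general case**, $\xi=z$.
- In the **affine case**, $f$, $F$ and $h$ are affine in $u$, and $\xi=x$. In Sections 2–4 we then consider only steady states with $\bar x\in\operatorname{int}\mathcal X$.

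Let $\mathcal X_0$ be the set of initial states of admissible pairs on $[0,\infty)$. When discussing turnpikes we assume, as in [1], that $J_T$ has minimizers for all $x_0\in\mathcal X_0$ and $T>0$. The problem has a *turnpike at* $\bar\xi$ if, for each $\varepsilon>0$, the measure of $\{t\in[0,T]:|\xi(t)-\bar\xi|>\varepsilon\}$ is bounded uniformly over all these minimizers.

### 1.2 Dissipativity and Certificates

For a steady state $\bar z$ and $a\in\mathbb R$, put

$$w=F-F(\bar z),\qquad \ell_a=w-a|\xi-\bar\xi|^2 .$$

The dissipation inequality with *margin* $a$ is

$$S(x(T))-S(x(0))\le\int_0^T\ell_a\,dt. \tag{1}$$

The system is *dissipative* [18, 1] if some $S:\mathcal X\to[0,\infty)$ satisfies (1) with $a=0$ along all admissible pairs. It is *strictly dissipative* if this holds with the integrand $w-\alpha(|\xi-\bar\xi|)$ for some $\alpha$ of class $\mathcal K$.

**Definition 1 (Certificate).** A *certificate with margin $a$* at $\bar z$ is a polynomial $S(x)$ such that $p=\ell_a-\nabla S\cdot f$ satisfies

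- $p\in\mathcal M(c)$ in the general case;
- $p(\cdot,v)\in\mathcal M(g)$ for every vertex $v$ of $\mathcal U$ in the affine case.

The second condition is the test used in [1]. For bounded degrees, either condition is a semidefinite program. Either one gives $p\ge0$ on $\mathcal Z$, and hence (1).

We use the following result. It is Putinar's theorem [19] if $p$ has no zeros, and otherwise it combines [20, Thm. 9.5.3] with [13, Thm. 3.1].

**Theorem A (Putinar, Marshall, Nie).** *Let $R_0-|z|^2\in\mathcal M(c)$ for some $R_0$, and let the polynomial $p$ be nonnegative on $\{c\ge0\}$. Suppose that at each zero of $p$ in this set, the active gradients are linearly independent, their Lagrange multipliers are positive, and the Hessian of the Lagrangian is positive definite on their common kernel. Then $p\in\mathcal M(c)$.*

### 1.3 Relaxed Arcs

An *arc* is an admissible relaxed pair. It consists of a measurable family $\nu_t$ of probability measures on $\mathcal U$ and a solution of $\dot x=\int f(x,u)\,d\nu_t(u)$ with values in $\mathcal X$. Along an arc, $\int\ell$ means $\iint\ell(x(t),u)\,d\nu_t(u)\,dt$.

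A certificate gives (1) along all arcs. If $\mathcal U$ is convex, $f$ is affine in $u$ and $\ell_a$ is convex in $u$, then (1) along admissible pairs implies (1) along arcs, by Jensen's inequality. This covers the affine case.

Fix a closed ball $\mathcal B$ containing $\mathcal X$ in its interior. A *path* is any absolutely continuous curve $y$ in $\mathcal B$, together with a family $\nu_t$ as above. Its *defect* is

$$\int\Big(\operatorname{dist}(y,\mathcal X)+\Big|\dot y-\int f(y,u)\,d\nu_t(u)\Big|\Big)dt .$$

We use the standard compactness property of relaxed controls [21]. A sequence of paths with bounded durations and defects tending to zero has a subsequence that converges to an arc. The states converge uniformly, and the integrals of continuous functions converge. By diagonalization, the same holds locally on $[0,\infty)$.

**Lemma 1.** *Let $\ell$ be continuous. If $\int\ell$ is not bounded below over the arcs of finite duration, then some arc on $[0,\infty)$ satisfies $\int_0^t\ell\le0$ for all $t$.*

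*Proof.* Take arcs with $\int_0^{T_k}\ell\to-\infty$, and let $s_k$ maximize $s\mapsto\int_0^s\ell$. Then $\int_{s_k}^t\ell\le0$ for $t\in[s_k,T_k]$. Moreover $\int_{s_k}^{T_k}\ell\to-\infty$, so $T_k-s_k\to\infty$. Shift time by $s_k$ and pass to a limit. ∎

**Theorem B (Ingalls, Sontag, Wang [22]).** *Consider a differential inclusion whose right-hand side is locally Lipschitz with nonempty compact values. For each $\varepsilon>0$, every solution of the convexified inclusion on $[0,\infty)$ is uniformly within $\varepsilon$ of a solution of the original inclusion. The initial values may differ.*

### 1.4 Regular Steady States

Let $I$ index the constraints active at $\bar z$, and write $c_I=(g_I,h_I)$. Put $A=f_x(\bar z)$, $B=f_u(\bar z)$, $G=Dg_I(\bar x)$, $H=Dh_I(\bar u)$, and

$$R(s)=\begin{pmatrix}A-s\,\mathrm{Id}&B\\G&0\\0&H\end{pmatrix}.$$

**Definition 2 (Regular steady state).** The steady state $\bar z$ is *regular* if:

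- **(R1)** $R(i\omega)$ has full row rank for all $\omega\in\mathbb R$;
- **(R2)** $\nabla F(\bar z)=Df(\bar z)^\top\lambda+Dc_I(\bar z)^\top\mu$ for some $\lambda$ and some $\mu$ with positive entries;
- **(R3)** in the affine case, either $\ker H=\{0\}$, or $\ker H=\mathbb Rd$ with $Bd\ne0$.

At an interior point of $\mathcal Z$, (R1) excludes only uncontrollable modes on the imaginary axis. Condition (R3) allows one singular input, as in the reactor of [1].

### 1.5 Problem Statement

Let $\bar z$ minimize $F$ among the steady states. We relate four statements.

**Statement 1.** There is a certificate with positive margin at $\bar z$.

**Statement 2.** The system is strictly dissipative with respect to $\bar\xi$.

**Statement 3.** The system is optimally operated at $\bar z$.

**Statement 4.** The problem has a turnpike at $\bar\xi$.

The implications 1 ⇒ 2 ⇒ 3 are elementary. Our aim is to derive Statement 1 from each of the others.

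*Notational remarks.* When working at a fixed steady state, we translate it to $\bar z=0$. We write $\mathcal B_r=\{|x-\bar x|\le r\}$ and

$$\Delta(z)=|\xi-\bar\xi|^2+\sum_{i\in I}c_i(z).$$

Constants $C$ may change from line to line. They never depend on the arc under consideration.

## 2 Implications of Dissipativity

Consider two conditions on the cost of arcs.

- **(H1)$_a$** Every arc on $[0,\infty)$ satisfies $\liminf_{T\to\infty}\frac1T\int_0^T\ell_a\ge0$.
- **(H2)$_a$** For each $\varepsilon>0$ there is $r>0$ such that $\int\ell_a\ge-\varepsilon$ along every arc with both endpoints in $\mathcal B_r$.

Both follow at once if (1) holds along all arcs with a bounded $S$ that is continuous at $\bar x$.

**Theorem 1 (Dissipativity ⇒ certificate).** *Let $\bar z$ be regular, with $\bar x\in\operatorname{int}\mathcal X$ in the affine case. If (H1)$_a$ and (H2)$_a$ hold, then for every $b<a$ there is a certificate with margin $b$.*

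*Consequently, the supremum of the margins of certificates equals the supremum of those $a$ for which (1) holds along all arcs with some bounded $S$ that is continuous at $\bar x$.*

We first construct a local storage function. We then correct it away from $\bar x$, and finally approximate the correction by a polynomial.

### 2.1 A Local Storage Function

With the multipliers from (R2), define $\Lambda$ and the symmetric matrix $Q$ by

$$\Lambda=\ell_a-\lambda\cdot f-\mu\cdot c_I=z^\top Qz+O(|z|^3).$$

Part (ii) of the next lemma is a constrained form of the $\pi$-test of periodic control [23].

**Lemma 2.** *Assume (R1), (R2) and (H1)$_a$. Then*

*(i) $(\ell_a-\lambda\cdot f)(0,v)\ge0$ for all $v\in\mathcal U$;*

*(ii) $\zeta^*Q\zeta\ge0$ for all $\omega\in\mathbb R$ and $\zeta\in\ker R(i\omega)$.*

*Proof.* (i) Since $R(0)$ is surjective, the equations

$$(1-\varepsilon)f(x,u)+\varepsilon f(x,v)=0,\qquad c_I(x,u)=0$$

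have a solution $z_\varepsilon=O(\varepsilon)$. For small $\varepsilon>0$, the state $x_\varepsilon$ and the measure $(1-\varepsilon)\delta_{u_\varepsilon}+\varepsilon\delta_v$ form a constant arc. Hence

$$0\le(1-\varepsilon)\ell_a(z_\varepsilon)+\varepsilon\ell_a(x_\varepsilon,v)=(1-\varepsilon)\Lambda(z_\varepsilon)+\varepsilon(\ell_a-\lambda\cdot f)(x_\varepsilon,v).$$

Divide by $\varepsilon$ and let $\varepsilon\to0$.

(ii) For $\omega=0$ it suffices to take $\zeta$ real. Put $z_1(t)=\operatorname{Re}(e^{i\omega t}\zeta)$ and fix $\eta>0$. Let $f^{(2)}$ and $c_I^{(2)}$ denote the quadratic Taylor terms. By (R1) at the frequencies $0,\pm2\omega$, there is a real trigonometric polynomial $z_2$ with

$$\dot x_2=Ax_2+Bu_2+f^{(2)}(z_1),\qquad Dc_I(0)z_2+c_I^{(2)}(z_1)=\eta\mathbf 1 .$$

Thus $\hat z=\varepsilon z_1+\varepsilon^2z_2$ satisfies $\dot{\hat x}=f(\hat z)+O(\varepsilon^3)$ and $c_I(\hat z)=\eta\varepsilon^2\mathbf 1+O(\varepsilon^3)$.

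By (R1), $(A,B)$ has no uncontrollable imaginary mode. Choose $K$ such that $A+BK$ has no imaginary eigenvalue. The pair $z=\hat z+(y,Ky)$ solves the system exactly if

$$\dot y=(A+BK)y+\varrho(t,y),$$

where the remainder satisfies $\varrho(t,0)=O(\varepsilon^3)$ and has Lipschitz constant $O(\varepsilon)$ on $|y|\le\varepsilon$. The operator $\frac d{dt}-(A+BK)$ has a bounded inverse on the bounded continuous functions on $\mathbb R$. The contraction principle therefore gives a solution $y=O(\varepsilon^3)$.

For small $\varepsilon$ the pair $z$ is admissible. The long-run average of $\lambda\cdot f=\lambda\cdot\dot x$ is zero, so (H1)$_a$ gives

$$0\le\varepsilon^2\Big(\operatorname{mean}(z_1^\top Qz_1)+\eta\sum_i\mu_i\Big)+O(\varepsilon^3).$$

The mean is a positive multiple of $\zeta^*Q\zeta$. Let $\varepsilon\to0$ and then $\eta\to0$. ∎

We need the strict Kalman–Yakubovich–Popov lemma in the following form. The argument is Rantzer's [24].

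**Lemma 3.** *Let $E,M$ be real matrices of the same size, and let $Q$ be symmetric. Suppose that $\zeta^*Q\zeta>0$ for every complex $\zeta\neq0$ such that $E\zeta=0$, or $M\zeta=i\omega E\zeta$ for some real $\omega$. Then $Q-E^\top PM-M^\top PE\succ0$ for some symmetric $P$.*

*Proof.* Otherwise, separation gives a nonzero $W=YY^\top$ with $MWE^\top+EWM^\top=0$ and $\operatorname{tr}(QW)\le0$. Then $(E+M)W(E+M)^\top=(E-M)W(E-M)^\top$. Hence $(E+M)Y=(E-M)Y\Theta$ for an orthogonal $\Theta$.

Let $e_j$ be an orthonormal complex eigenbasis of $\Theta$, with eigenvalues $\tau_j$. The vectors $\zeta_j=Ye_j$ satisfy $(1+\tau_j)M\zeta_j=(\tau_j-1)E\zeta_j$. Since $|\tau_j|=1$, the hypothesis applies to every nonzero $\zeta_j$. Therefore $\operatorname{tr}(QW)=\sum_j\zeta_j^*Q\zeta_j>0$, a contradiction. ∎

**Lemma 4.** *Let $\bar z=0$ be regular, let (H1)$_a$ hold, and let $b<a$. There are a polynomial $S_0$ with $S_0(0)=0$ and constants $\kappa,\rho>0$ such that*

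$$L:=\ell_b-\nabla S_0\cdot f\ \ge\ \kappa\Delta\qquad\text{for all }z\in\mathcal Z\text{ with }|x|\le\rho. \tag{2}$$

*Proof.* Let $Q'$ be the matrix of the form $z^\top Qz+(a-b)|\xi|^2$, and put $V=\ker G\times\ker H$.

*General case.* By Lemma 2(i), $u=0$ minimizes $(\ell_a-\lambda\cdot f)(0,\cdot)$ on $\mathcal U$. The second-order necessary condition gives $Q\succeq0$ on $\{0\}\times\ker H$. Together with Lemma 2(ii), this allows us to apply Lemma 3 to $Q'$ on $V$, with $Ez=x$ and $Mz=Ax+Bu$. We obtain $P$ such that

$$q(z)=z^\top Q'z-2x^\top P(Ax+Bu)$$

is positive definite on $V$. Thus $q(z)\ge2\kappa|z|^2-C|Dc_I(0)z|^2$ for some $\kappa>0$.

Take $S_0=\lambda\cdot x+x^\top Px$. Then

$$L=\mu\cdot c_I+q+O(|z|^3)\ge\mu\cdot c_I-C|c_I|^2+2\kappa|z|^2-C|z|^3 .$$

Since $\mu>0$ and $c_I\ge0$ on $\mathcal Z$, this gives (2) near $z=0$, after decreasing $\kappa$. For $v\in\mathcal U\setminus\{0\}$, Lemma 2(i) gives $L(0,v)\ge(a-b)|v|^2>0$. Compactness of $\mathcal U$ now yields (2).

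*Affine case.* Here $h_I(u)=Hu$. For any polynomial $S_0$ with $\nabla S_0(0)=\lambda$, we have

$$L(x,u)=L(x,0)+\mu\cdot Hu+u\cdot N(x),\qquad N(0)=0 .$$

On $\mathcal U$, the component of $u$ orthogonal to $\ker H$ is bounded by $C\mu\cdot Hu$. So (2) follows once $L(\cdot,0)$ has positive definite Hessian at $0$ and $d\cdot N(x)=O(|x|^3)$ for $d\in\ker H$.

If $\ker H=\{0\}$, apply Lemma 3 on $V=\mathbb R^n\times\{0\}$ as above.

If $\ker H=\mathbb Rd$, we use a Goh-type reduction [25]. Put $\beta=Bd\ne0$ and write

$$(x,td)^\top Q'(x,td)=x^\top Q_0x+2t\,q_1\cdot x .$$

Choose a symmetric $P_0$ with $P_0\beta=q_1$, and put $Q_1=Q_0-P_0A-A^\top P_0$. For complex $x$ and $t$,

$$x^*Q_1x=(x,td)^*Q'(x,td)-2\operatorname{Re}x^*P_0(Ax+t\beta).$$

If $Ax+t\beta=i\omega x$, the last term vanishes, and Lemma 2(ii) gives $x^*Q_1x\ge(a-b)|x|^2$. Taking $x=i\omega(i\omega\,\mathrm{Id}-A)^{-1}\beta$ and letting $\omega\to\infty$, we also get $\beta^\top Q_1\beta>0$.

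Let $E$ be the orthogonal projection onto $\beta^\perp$. Lemma 3 now applies to $Q_1$ with $M=EA$ and gives a matrix $P_1$. Then $P=P_0+EP_1E$ satisfies

$$Q_0-PA-A^\top P\succ0,\qquad P\beta=q_1 .$$

For $S_0=\lambda\cdot x+x^\top Px$, the Hessian condition holds, and $d\cdot N(x)=q_2(x)+O(|x|^3)$ with a quadratic form $q_2$. Add to $S_0$ a cubic form whose derivative in the direction $\beta$ is $q_2$. This removes $q_2$ and changes $L(x,0)$ only by $O(|x|^3)$. ∎

### 2.2 The Global Correction

The next proof enlarges the set of trajectories before smoothing, as in converse Lyapunov theory [26]. The essential point is that the correction vanishes near the steady state.

**Lemma 5.** *Let $L$ be a polynomial that is nonnegative on $\mathcal Z\cap\{|x|\le\rho\}$, where $\mathcal B_\rho\subset\mathcal B$. Let $0<r\le\rho/4$ and $T_0>0$. Suppose that $\int L>0$ along*

*(a) every arc with both endpoints in $\mathcal B_r$ that reaches $\{|x|\ge\rho/2\}$;*

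*(b) every arc of duration $T_0$ that stays in $\{|x|\ge r\}$.*

*Then for each $\eta>0$ there is $\varphi\in C^\infty(\mathbb R^n)$ with $\varphi=0$ on $\mathcal B_{r/2}$ and $\nabla\varphi\cdot f\le L+\eta$ on $\mathcal Z$.*

*Proof.* For a path, let $\mathcal J_k$ be $\int L$ plus $k$ times the defect. Two facts hold for all large $k$.

First, the integrand of $\mathcal J_k$ is nonnegative while $|y|\le\rho/2$. Indeed, $L$ is Lipschitz, and a point of $\mathcal X$ nearest to $y$ lies in $\mathcal B_\rho$ because $0\in\mathcal X$.

Second, there is $\delta>0$, independent of $k$, such that $\mathcal J_k\ge\delta$ for every path of duration $T_0$ in $\{|y|\ge r\}$. Otherwise, compactness would produce an arc violating (b). By subdivision, the paths in $\{|y|\ge r\}$ with $\mathcal J_k<0$ have durations bounded by some $T_1$ independent of $k$.

We claim that for some large $k$, every path with both endpoints in $\mathcal B_r$ has $\mathcal J_k\ge0$. Suppose not. For each large $k$, take a path of negative cost and split $\{t:|y(t)|>r\}$ into its component intervals. By the first fact, one of these has negative cost, and on it the path reaches $\{|y|>\rho/2\}$. By the second fact, its duration is at most $T_1$, so its defect is $O(1/k)$. A limit of these subpaths violates (a). This proves the claim.

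Fix such a $k$. Let $\psi(x)$ be the infimum of $\mathcal J_k$ over all paths from $\mathcal B_r$ to $x\in\mathcal B$, with zero duration allowed. By the claim, $\psi=0$ on $\mathcal B_r$. Appending a straight segment traversed arbitrarily fast gives $\psi(x')\le\psi(x)+k|x'-x|$. So $\psi$ is finite and Lipschitz. Appending a short solution with constant input gives

$$\nabla\psi(x)\cdot f(x,u)\le L(x,u)+k\operatorname{dist}(x,\mathcal X)$$

for all $u\in\mathcal U$, at every interior point of $\mathcal B$ where $\psi$ is differentiable. Mollification at a small scale $\varepsilon<r/2$ gives $\nabla\varphi\cdot f\le L+O(\varepsilon)$ on $\mathcal Z$ and $\varphi=0$ on $\mathcal B_{r/2}$. A cutoff away from $\mathcal X$ extends $\varphi$ to $\mathbb R^n$. ∎

*Proof of Theorem 1.* Choose $b_1\in(b,a)$. Apply Lemma 4 with $b_1$ to obtain $S_0$, $\rho$ and $L=\ell_{b_1}-\nabla S_0\cdot f$. We may assume $\mathcal B_\rho\subset\mathcal B$. Along every arc,

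$$\int L\ge\int\ell_a+(a-b_1)\int|x|^2-S_0(x(T))+S_0(x(0)). \tag{3}$$

Velocities are bounded. Hence $\int|x|^2$ has a positive lower bound over all arcs that start in $\mathcal B_{\rho/4}$ and reach $\{|x|\ge\rho/2\}$. By (3) and (H2)$_a$, condition (a) of Lemma 5 holds for small $r$. Fix such an $r$.

By (H1)$_a$ and Lemma 1, $\int(\ell_a+\varepsilon)$ is bounded below over all arcs, for each $\varepsilon>0$. Take $\varepsilon=(a-b_1)r^2/2$. Then (3) gives condition (b) for large $T_0$.

Apply Lemma 5 with $\eta=(b_1-b)r^2/8$. The function

$$\ell_b-\nabla(S_0+\varphi)\cdot f=L-\nabla\varphi\cdot f+(b_1-b)|\xi|^2$$

is at least $\kappa\Delta$ on $\mathcal Z\cap\{|x|\le r/2\}$, and at least $\eta$ on the rest of $\mathcal Z$. It is therefore at least $2\kappa_1\Delta$ on $\mathcal Z$ for some $\kappa_1>0$.

The function $\varphi/|x|^4$ is smooth. Approximate it in $C^1(\mathcal B)$ by a polynomial $\chi$. Then $|\nabla(|x|^4\chi-\varphi)|\le\varepsilon|x|^2$ on $\mathcal X$, with $\varepsilon$ as small as we wish. So the polynomial $S=S_0+|x|^4\chi$ can be made to satisfy

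$$p:=\ell_b-\nabla S\cdot f\ge\kappa_1\Delta\ \text{ on }\mathcal Z,\qquad p(0)=0 .$$

In the general case, $0$ is the only zero of $p$ in $\mathcal Z$, and it minimizes $p-\kappa_1\Delta$. Apply the first- and second-order necessary conditions to this function. They show that the multipliers of $p$ are at least $\kappa_1$, and that the Hessian of its Lagrangian is at least $2\kappa_1\mathrm{Id}$ on $\ker Dc_I(0)$. Theorem A gives $p\in\mathcal M(c)$.

In the affine case, $p(x,v)\ge\kappa_1|x|^2$ on $\mathcal X$ for each vertex $v$. The only possible zero is the interior point $0$, and if it is a zero, the Hessian there is positive definite. Theorem A gives $p(\cdot,v)\in\mathcal M(g)$. ∎

## 3 Implications of Optimal Operation at Steady State

Optimal operation is a statement about long-run averages. Condition (H2) concerns the total cost of an excursion, which averages need not detect unless the excursion can be repeated. This is why earlier converse results assume controllability.

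With active constraints, local controllability can fail on open sets of data. An example is $\dot x=u-x$, $F=x$, $\mathcal X=[-1,2]$, $\mathcal U=[0,1]$, whose optimal steady state cannot be reached from the right in finite time. We will instead close excursions in a slightly larger constraint set, and show that the price of the enlargement is negligible.

**Assumption 2.** The sets $\mathcal X$ and $\mathcal U$ are convex.

Fix $d_f\ge1$ and $d_F\ge2$. Let $\mathcal P$ be the vector space of polynomial data $\pi=(f,F)$ with $\deg f\le d_f$ and $\deg F\le d_F$. In the affine case, $\mathcal P$ contains only data that are affine in $u$. In the general case one may restrict $f$ alone to be affine in $u$, with the same proofs. The constraints are fixed, and "almost every" refers to Lebesgue measure on $\mathcal P$.

**Theorem 2 (Optimal operation ⇒ certificate).** *Under Assumptions 1 and 2, almost every $(f,F)\in\mathcal P$ has the following property. If the system is optimally operated at $\bar z$, with $\bar x\in\operatorname{int}\mathcal X$ in the affine case, then $\bar z$ is regular and admits a certificate with positive margin.*

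### 3.1 Enlarging the Constraints

By Assumption 1, $\mathcal Z$ contains a ball, say of radius $r_0$ about $z_c$. Put $\mathcal Z_\theta=z_c+e^\theta(\mathcal Z-z_c)$. By convexity, $\mathcal Z_\theta$ contains the $r_0(e^\theta-e^{\theta'})$-neighborhood of $\mathcal Z_{\theta'}$ whenever $\theta'<\theta$. The use of monotonicity in the size of a constraint set is familiar from the theory of control sets [27].

**Lemma 6.** *For almost every $\pi\in\mathcal P$ the following holds. If the system is optimally operated at $\bar z$, then there is $C$ such that, for all small $\theta\ge0$, every arc on $[0,\infty)$ for the constraint set $\mathcal Z_\theta$ satisfies*

$$\liminf_{T\to\infty}\frac1T\int_0^Tw\ge-C\theta. \tag{4}$$

*Proof.* Let $v(\pi,\theta)$ be the infimum of $\liminf J_T$ over these arcs, with $\inf\emptyset=\infty$. It is nonincreasing in $\theta$. Taking $z_c$ as the origin, we have $v(\pi,\theta)=v(\mathcal D_\theta\pi,0)$, where

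$$\mathcal D_\theta(f,F)=\big(e^{-\theta}f(e^\theta\,\cdot),\,F(e^\theta\,\cdot)\big)$$

is a one-parameter group of linear maps on $\mathcal P$.

Let $\mathcal E_\gamma$ be the set of data that admit an arc in $\mathcal Z$ with $\int_0^t(F-\gamma)\le0$ for all $t\ge0$. This set is closed by compactness. By Lemma 1, $v(\pi,0)=\inf\{\gamma\in\mathbb Q:\pi\in\mathcal E_\gamma\}$. Hence $v$ is Borel.

Let $\mathcal N$ be the Borel set of those $\pi$ for which $v(\pi,0)<\infty$ but no positive integer $C$ satisfies

$$|v(\pi,\theta)-v(\pi,0)|\le C|\theta|\qquad\text{for all rational }|\theta|<1/C. \tag{5}$$

Monotone functions are differentiable almost everywhere on the interval where they are finite. So $\{\theta:\mathcal D_\theta\pi\in\mathcal N\}$ is null for each $\pi$. By Fubini's theorem, $\mathcal D_{-\theta}\mathcal N$ is null for some $\theta$, and therefore $\mathcal N$ is null.

Let $\pi\notin\mathcal N$ be optimally operated at $\bar z$. Then $v(\pi,0)\le F(\bar z)$, so (5) holds. By monotonicity, it extends to real $\theta$.

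Apply Theorem B to the system augmented by its accumulated cost, and use Filippov's selection lemma to recover a measurable input. For $\theta<0$, every arc in $\mathcal Z_\theta$ is then uniformly approximated, together with its accumulated cost, by an admissible pair in $\mathcal Z$. Hence $v(\pi,\theta)\ge F(\bar z)$ for $\theta<0$. Now (5) gives $v(\pi,0)=F(\bar z)$, and (4) follows. ∎

### 3.2 Generic Steady States

Suppose that $\Gamma=\binom{GB}{H}$ has full row rank. Let $(K_1\ K_2)$ be its Moore–Penrose right inverse, partitioned so that $GBK_1=\mathrm{Id}$ and $HK_1=0$. Then $\Pi=\mathrm{Id}-BK_1G$ is the projection onto $\ker G$ along $\operatorname{im}BK_1$. The *zero dynamics* on $\ker G$ are given by

$$A_0=\Pi A|_{\ker G},\qquad B_0=B|_{\ker\Gamma}.$$

Let $a^\star\in[-\infty,\infty]$ be the supremum of the margins of certificates at $\bar z$.

**Lemma 7.** *For almost every $\pi\in\mathcal P$, every $\bar z$ as in Theorem 2 is regular and has the following properties.*

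*(i) $|I|\le m$, the pair $(A,B)$ is controllable, and $\Gamma$ has full row rank.*

*(ii) If $|I|<m$, then $(A_0,B_0)$ is controllable. If $|I|=m$, then $A_0$ has no imaginary eigenvalue.*

*(iii) $a^\star\ne0$.*

*Proof.* Let $\mathcal Z^I$ be the set of points of $\mathcal Z$ whose active set is exactly $I$. It is a manifold of dimension $n+m-|I|$. Apply Sard's theorem on each $\mathcal Z^I$, with the constant term of $f$ as the parameter. For almost every $f$, the matrix $R(0)$ is then surjective at every steady state. In particular $|I|\le m$, and a minimizing steady state has multipliers $\lambda$ and $\mu\ge0$.

We now parametrize the data by the steady state and its multipliers. Let $\mathcal Y_I$ be the manifold of tuples $(\bar z,\lambda,\mu,\tilde f,\tilde F)$ with

$$\bar z\in\mathcal Z^I,\quad\lambda\in\mathbb R^n,\quad\mu\in\mathbb R^{|I|},\quad(\tilde f,\tilde F)\in\mathcal P,\quad\tilde f(0)=0,\quad\nabla\tilde F(0)=0 .$$

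Map it to $\mathcal P$ by

$$f(z)=\tilde f(z-\bar z),\qquad F(z)=\tilde F(z-\bar z)+\big(\lambda^\top D\tilde f(0)+\mu^\top Dc_I(\bar z)\big)(z-\bar z).$$

Every steady state with multipliers arises in this way. The map is smooth and $\dim\mathcal Y_I=\dim\mathcal P$, so it sends null sets to null sets. We may therefore discard null subsets of the finitely many $\mathcal Y_I$.

Almost everywhere, all $\mu_i\ne0$, which gives (R2). For fixed $\bar z$, the matrices $G,H$ have full row rank and $A,B$ are free coordinates. This gives (i) almost everywhere.

For (ii) we may assume $\ker G\ne\{0\}$. For fixed $B$, the linear map $A\mapsto A_0$ is onto the endomorphisms of $\ker G$. This settles the case $|I|=m$. If $|I|<m$, then for almost every $B$,

$$\dim B(\ker H)=\min(n,\dim\ker H)>\operatorname{rank}G .$$

So $B(\ker H)$ meets $\ker G$ nontrivially, that is, $B_0\ne0$. Then $(A_0,B_0)$ is controllable for almost every $A$.

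For (iii), each set $\{a^\star>t\}$ is a countable union of semialgebraic sets, one for each degree bound. So $a^\star$ is Borel on $\mathcal Y_I$. Replacing $\tilde F$ by $\tilde F+t|\xi|^2$ increases $a^\star$ by exactly $t$. By Fubini's theorem, $\{a^\star=0\}$ is null.

Next, (ii) implies (R1). The matrix $R(s)$ is surjective if and only if $(x,u)\mapsto(A-s)x+Bu$ maps $\ker G\times\ker H$ onto $\mathbb C^n$, where the spaces are complexified. Since $\ker H=\operatorname{im}K_1\oplus\ker\Gamma$, applying $\Pi$ shows that this holds if and only if $(A_0-s\ \ B_0)$ is onto $\ker G$. By (ii) and the Hautus test, this is true for imaginary $s$.

It remains to prove (R3) in the affine case. Here $B_0=B|_{\ker H}$, and $B_0\ne0$ whenever $\ker H\neq\{0\}$. So we must exclude $\dim\ker H\ge2$. Let $Q_{xu}$ be the mixed block of $Q$. It varies freely with the coefficients of the monomials $x_iu_j$ in $\tilde F$. If $\dim\ker H\ge2$, the bilinear form $B^\top Q_{xu}$ is therefore nonsymmetric on $\ker H$ almost everywhere.

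On the other hand, Lemma 6 gives (H1)$_0$, so Lemma 2(ii) applies. Take a complex $u\in\ker H$ and $x=(i\omega\,\mathrm{Id}-A)^{-1}Bu$. Since $Q_{uu}=0$,

$$0\le(x,u)^*Q(x,u)=-\frac2\omega\operatorname{Im}\big(u^*B^\top Q_{xu}u\big)+O(\omega^{-2}).$$

Letting $\omega\to\pm\infty$ forces symmetry on $\ker H$, which is Goh's condition [25]. This contradiction proves (R3). ∎

### 3.3 Proof of Theorem 2

Take data outside the null sets of Lemmas 6 and 7, and put $\bar z=0$. By (4), (H1)$_b$ holds for all $b\le0$. We prove (H2)$_b$ for all $b<0$. Theorem 1 then gives $a^\star\ge0$, and Lemma 7(iii) gives $a^\star>0$.

**Case $|I|<m$.** We show that points of $\mathcal X$ near $0$ can be joined within $\mathcal Z$. Since $\Gamma$ is surjective, the equations

$$Dg_I(x)f(x,u)=v_1,\qquad h_I(u)=0$$

have a smooth local solution

$$u=K_1(v_1-GAx)+v_2+\text{higher-order terms},$$

with a free parameter $v_2\in\ker\Gamma$. The closed loop has the linearization

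$$\dot x=\Pi Ax+BK_1v_1+B_0v_2 .$$

Take $v_1$ constant in time. Take $v_2(\cdot)$ in a finite-dimensional space of smooth inputs that steer $(A_0,B_0)$ from $0$ to every point of $\ker G$ in unit time. For the linearization with $x(0)=0$, we have $Gx(1)=v_1$, and $v_1=0$ yields all of $\ker G$. So the endpoint map has surjective derivative.

By the implicit function theorem, any $x_0,x_1\in\mathcal X\cap\mathcal B_r$ with $r$ small are joined in unit time by a pair with $|z|\le Cr$. Along this pair $h_I(u)=0$, and $g_I(x(t))$ is affine in $t$ with nonnegative endpoint values. So the pair is admissible.

Any arc with endpoints in $\mathcal B_r$ can thus be closed up and repeated periodically. Condition (H1)$_0$ gives $\int\ell_b\ge\int w\ge-Cr$, which proves (H2)$_b$.

**Case $|I|=m$.** The proof has three steps.

*Step 1: closing an arc outside the constraints.* Since $(A,B)$ is controllable, any two points of $\mathcal B_s$ with $s$ small are joined in unit time by a solution pair with $|z|\le Cs$. This pair lies in $\mathcal Z_\theta$ for some $\theta=O(s)$. Close a given arc in this way, repeat it periodically, and apply (4). We obtain $s_0>0$ such that

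$$\int_0^Tw\ge-Cs(T+1)\qquad\text{for every arc with endpoints in }\mathcal B_s,\quad 0<s\le s_0. \tag{6}$$

*Step 2: an $L^1$ estimate.* We claim that every arc satisfies

$$\int|x|\le C\Big(1+\int\Delta\Big). \tag{7}$$

On $\mathcal Z$ we have $|z|^2\le C\Delta$. In the affine case this holds because $H$ is invertible. Taylor expansion of $c_I$ then gives $|Gx|+|Hu|\le C\Delta$. In particular, $|x-\Pi x|\le C\Delta$.

Since $\Gamma$ is invertible, $u=K_1GBu+K_2Hu$, and so $\Pi Bu=\Pi BK_2Hu$. Consequently,

$$\Pi f(z)=A_0\Pi x+O(\Delta(z))\qquad\text{uniformly on }\mathcal Z .$$

The matrix $A_0$ has no imaginary eigenvalue. Apply variation of constants to $\Pi x(t)$, forward in time on the stable subspace and backward on the unstable subspace. The kernels are integrable and the endpoint values are bounded. This proves (7).

*Step 3: choosing the scale at which to close.* Fix $b<0$, and take $S_0$, $L$ and $\rho$ from Lemma 4 with $a=0$. We may assume $s_0\le\rho/4$. Put $s_j=2^{-j}s_0$. We claim that, for a large integer $k$, every arc with endpoints in $\mathcal B_{s_k}$ has $\int L\ge0$. Since $S_0$ is continuous, this implies (H2)$_b$.

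Suppose that such an arc has $\int L<0$, and let $\tau$ be the time it spends in $\{|x|>\rho/2\}$. By (2), the arc must leave $\mathcal B_\rho$, so $\tau$ has a positive lower bound. Also by (2),

$$L\ge\kappa\Delta-C\,\mathbf 1_{\{|x|>\rho/2\}}\qquad\text{on }\mathcal Z .$$

Hence $\int\Delta\le C\tau$, and (7) gives $\int|x|\le C_1\tau$.

Let $T_j$ be the time spent in $\{|x|>s_j\}$. Summing a geometric series gives $\sum_{j=1}^ks_jT_j\le2\int|x|$. So some $j\le k$ satisfies

$$s_jT_j\le2C_1\tau/k. \tag{8}$$

Call a component interval of $\{t:|x(t)|>s_j\}$ *long* if $|x|$ exceeds $\rho/2$ somewhere on it. Outside the long intervals, $L\ge0$. On a long interval the arc starts and ends in $\mathcal B_{s_j}$, and the length $T$ of the interval has a positive lower bound independent of $j$. By (6) and $S_0=O(|x|)$, the interval contributes

$$\int L\ge|b|\int|x|^2-C_2s_jT .$$

Summing over the long intervals and using (8), we find for the whole arc

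$$\int L\ge\Big(\frac{|b|\rho^2}4-\frac{2C_1C_2}k\Big)\tau .$$

The constants $C_1,C_2$ depend neither on $k$ nor on the arc. For large $k$ the right-hand side is positive, a contradiction. ∎

## 4 Converse Turnpike Results

Let $\gamma_d$ be the supremum of those $\gamma$ for which $F-\gamma-\nabla S\cdot f$ has a representation as in Definition 1, with $S$ and all sums of squares of degree at most $d$. These numbers are the usual SOS lower bounds on the long-run average cost.

As in [1], call $\bar z$ *exponentially reachable* if there is $C>0$ such that each $x_0\in\mathcal X_0$ starts an admissible pair with $|z(t)-\bar z|\le Ce^{-t/C}$ for all $t\ge0$.

**Theorem 3 (Generic equivalence).** *Under Assumptions 1 and 2, the following holds for almost every $(f,F)\in\mathcal P$. Let $\bar z$ minimize $F$ among the steady states, with $\bar x\in\operatorname{int}\mathcal X$ in the affine case.*

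*(i) Statements 1, 2 and 3 are equivalent. They are also equivalent to dissipativity, and to $\gamma_d=F(\bar z)$ for some finite $d$.*

*(ii) Statement 4 implies all the properties in (i).*

*(iii) If $\bar z$ is exponentially reachable, then Statements 1–4 are equivalent.*

*Proof.* (i) Adding a constant to a certificate makes it nonnegative on $\mathcal X$. So Statement 1 implies Statement 2, which implies dissipativity. Dissipativity gives $\int_0^Tw\ge-S(x(0))$, and hence Statement 3. Theorem 2 closes the cycle.

Every admissible pair on $[0,\infty)$ satisfies $\liminf J_T\ge\gamma_d$. Thus $\gamma_d\le F(\bar z)$, and equality implies Statement 3. Conversely, Statement 1 gives equality for large $d$, because $a|\xi-\bar\xi|^2$ is a sum of squares for $a>0$.

(ii) Fix $x_0\in\mathcal X_0$, and let $J_T^\star$ be the optimal value. The turnpike property makes the time average of $|\xi-\bar\xi|$ along the minimizers tend to zero. In the general case, this gives $J_T^\star\to F(\bar z)$, as in [1].

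In the affine case, let $u_T\in\mathcal U$ be the mean of the optimal input. Then $J_T^\star=F(\bar x,u_T)+o(1)$ and $f(\bar x,u_T)=o(1)$. Every limit point of $(\bar x,u_T)$ is a steady state, so $\liminf J_T^\star\ge F(\bar z)$.

In both cases Statement 3 follows, since $J_T\ge J_T^\star$ for every admissible pair from $x_0$.

(iii) Reachability bounds $\int_0^Tw$ from above along all minimizers, uniformly in $x_0$ and $T$. A certificate with positive margin then gives $\int_0^T|\xi-\bar\xi|^2\le C$. So the time spent in $\{|\xi-\bar\xi|>\varepsilon\}$ is at most $C/\varepsilon^2$. ∎

In (ii), the hypothesis concerns exactly optimal solutions only, while the conclusion is a strict dissipation inequality along all admissible pairs.

## 5 Example: A Steady State at a Corner

We show that the condition $\bar x\in\operatorname{int}\mathcal X$ cannot be dropped in the affine case. Let

$$\mathcal X=[0,1]^2,\qquad\mathcal U=\{|u_1|+|u_2|\le1\},$$

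$$f^0=u,\qquad F^0=4(x_1+x_2)+5(x_1u_2-x_2u_1).$$

With the usual affine descriptions of these sets, Assumptions 1 and 2 hold.

**Theorem 4 (Robust failure of the affine test).** *Let $\mathcal P$ be as in the affine case. Every $(f,F)\in\mathcal P$ sufficiently close to $(f^0,F^0)$ has a steady state $\bar z=(0,\bar u)$ with the following properties.*

*(i) A $C^1$ function satisfies (1) with $\xi=x$ and margin $1/4$ along all admissible pairs. In particular, the system is optimally operated at $\bar z$.*

*(ii) No $C^2$ function, and hence no polynomial, satisfies (1) along all admissible pairs, even with margin $0$.*

*Proof.* The function $S^0=2(x_1-x_2)\min(x_1,x_2)$ is of class $C^1$. For $x_1\ge x_2$,

$$F^0-\nabla S^0\cdot u=4(x_1+x_2)-7x_2u_1+(3x_1+4x_2)u_2 .$$

For $x_2\ge x_1$,

$$F^0-\nabla S^0\cdot u=4(x_1+x_2)-(4x_1+3x_2)u_1+7x_1u_2 .$$

In each region, the coefficients of $u_1$ and $u_2$ have modulus at most $\frac72(x_1+x_2)$. Hence $F^0-\nabla S^0\cdot u\ge\frac12(x_1+x_2)$ on $\mathcal Z$.

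Let $\delta$ be the distance from $(f,F)$ to $(f^0,F^0)$. For small $\delta$, we can write $f(0,u)=B(u-\bar u)$ with $B=\mathrm{Id}+O(\delta)$ and $\bar u=O(\delta)$. There is a unique $\lambda=O(\delta)$ with $w(0,u)=\lambda\cdot f(0,u)$ for all $u$. Therefore

$$w-\lambda\cdot f=F^0+O(\delta|x|)\qquad\text{on }\mathcal Z. \tag{9}$$

(i) Put $S=\lambda\cdot x+S^0$. Since $\nabla S^0=O(|x|)$, for small $\delta$ we have

$$w-\nabla S\cdot f\ge\tfrac12(x_1+x_2)-C\delta|x|\ge\tfrac14|x|^2 .$$

(ii) Suppose that a $C^2$ function $S$ satisfies (1) with $a=0$. Then $\nabla S\cdot f\le w$ for interior states, and by continuity on all of $\mathcal Z$. At $x=0$ this forces $\nabla S(0)=\lambda$.

Let $P=\nabla^2S(0)$. Set $x=te_i$, divide by $t$, and let $t\downarrow0$. By (9),

$$e_i^\top PB(u-\bar u)\le F^0(e_i,u)+O(\delta)\qquad(u\in\mathcal U,\ i=1,2).$$

The set $B(\mathcal U-\bar u)$ contains a fixed ball about $0$, so $P$ is bounded independently of $S$ and $\delta$. The choice $i=1$, $u=(0,-1)$ gives $-P_{12}\le-1+O(\delta)$. The choice $i=2$, $u=(1,0)$ gives $P_{12}\le-1+O(\delta)$. These inequalities are incompatible for small $\delta$. ∎

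**Remark 1 (No uniform degree bound).** Consider $(f^0,F^0+\varepsilon|u|^2)$ in the general case, with $\varepsilon>0$. The origin is regular, with $\lambda=0$ and $\mu=(4,4)$, and $S^0$ has margin $\min(\varepsilon,1/2)$. By Theorem 1, a certificate with positive margin exists for every $\varepsilon>0$.

Its degree must tend to infinity as $\varepsilon\to0$. Indeed, the dissipation inequality bounds $\nabla S$ on $\mathcal X$. Bounded degrees would therefore give a polynomial limit, contradicting Theorem 4(ii). So the degree in Theorem 1 cannot be bounded in terms of the dimensions, the constraints and the degrees of the data alone.

## 6 Summary and Conclusions

At a regular steady state, SOS certificates reach the same supremal margin as bounded storage functions of the relaxed system that are continuous at that state. For convex constraints and almost all polynomial data, optimal operation at steady state, dissipativity and strict dissipativity are each equivalent to feasibility of a semidefinite program of some finite size. A turnpike implies these properties, and it is equivalent to them under exponential reachability. Within the input-affine class, these conclusions hold when no state constraint is active, and they can fail robustly when two are active.

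Two questions remain open. We have not treated the affine case with exactly one active state constraint. Moreover, the exceptional set in Theorem 2 is not explicit, and genericity refers to $f$ and $F$ jointly. For a prescribed problem with a regular steady state, the applicable criterion is Theorem 1.
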